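# Monotonicity and Strict Gain in the Exponent for Ratio-Type Minimization in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_{1/2}/\ell_2$ model is motivated by the expectation that a smaller exponent in the numerator gives better sparse recovery. We ask whether this is true for each individual sensing matrix. Fix $1<q<\infty$, and let $s_p(A)$ be the largest $s$ such that $\ell_p/\ell_q$ minimization recovers all $s$-sparse vectors. For $0<p<r\le1$ we prove that
$$s_p(A)\ge\lfloor(1+\varepsilon)s_r(A)\rfloor-1$$
for every matrix $A$, where $\varepsilon>0$ depends only on $p,r,q$. Thus $\ell_{1/2}/\ell_2$ is never more than one order behind $\ell_1/\ell_2$, and it is ahead by a fixed factor once the order is large. No such strict gain holds for plain $\ell_p$ minimization, and the comparison can be reversed for a single signal. The proof determines the structure of a worst-case signal and derives from it a differential inequality in the exponent.

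## 1. Introduction

Compressed sensing seeks the sparsest solution of a system $Ax=b$ with $A\in\mathbb R^{m\times n}$ and $m<n$. Counting nonzero entries leads to a combinatorial problem, so one usually minimizes a surrogate. Two families of surrogates give the problems
$$\min_x\ \|x\|_p^p\quad\text{s.t. } Ax=b,\tag{1.1a}$$
$$\min_x\ Q_p(x):=\frac{\|x\|_p^p}{\|x\|_q^p}\quad\text{s.t. } Ax=b,\tag{1.1b}$$
where $0<p\le1<q<\infty$.

The separable family (1.1a) contains basis pursuit [1, 5] and its nonconvex variants [2]. Here the role of the exponent is well understood. Gribonval and Nielsen [7] proved that if $\ell_r$ minimization recovers all $s$-sparse vectors, then so does $\ell_p$ minimization for every $p<r$; see also [6, Chapter 4]. Their argument rests on the null space property, which identifies the worst signal for a kernel vector $v$: it is the one that cancels the $s$ largest entries of $v$, whatever the exponent. Uniformity matters, since Wang, Xu and Tang [10] showed that the ordering can be reversed on a fixed support and sign pattern.

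The family (1.1b) is nonseparable and scale invariant. Its best-known member is $\ell_1/\ell_2$ [9, 12], and smoothed versions with $p<1$ appear in [3]. Yu and Huang [13] developed the $\ell_{1/2}/\ell_2$ model, proved recovery under an extended null space property, and reported better numerical performance than $\ell_1/\ell_2$. A general sufficient condition for recovering all $s$-sparse vectors is
$$Q_p(v)>3s^{1-p/q}\qquad\text{for all } v\in\ker A\setminus\{0\}.\tag{1.2}$$
It is due to Xu, Narayan, Tran and Webster for $q=2$ [11, Theorem 4.1], to Zhou and Yu for $p=1$ [15, Proposition 3], and to Yu and Huang in general [14, Theorem 4.3]. The condition $Q_p(v)\ge s^{1-p/q}$ is necessary; compare [9] and [15, Proposition 4].

These results do not tell us which ratio is better on a given matrix. Together with Hölder's inequality they give only $s_p(A)\ge3^{-q/(q-p)}s_r(A)-1$ for $p<r$. This allows $\ell_{1/2}/\ell_2$ to have less than a quarter of the recovery order of $\ell_1/\ell_2$, and we know of no sharper comparison in the literature. The argument of [7] does not carry over. For a ratio, the worst signal may enlarge some entries of $v$ while cancelling others, and it changes with $p$.

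This paper establishes the following results for all $0<p<r\le1<q<\infty$.

(i) We describe the entries of a worst-case signal (Theorem 3.2) and bound the rate at which the worst case changes with the exponent (Theorem 4.3).

(ii) If both $\ell_r$ and $\ell_r/\ell_q$ minimization recover all $s$-sparse vectors, then so does $\ell_p/\ell_q$ minimization. Consequently $s_p(A)\ge s_r(A)-1$ for every $A$ (Theorem 5.1).

(iii) There is $\varepsilon(p,r,q)>0$ such that $s_p(A)\ge\lfloor(1+\varepsilon)s_r(A)\rfloor-1$ for every $A$ (Theorem 5.4). A constant factor is the most that can hold for all matrices.

Section 2 fixes notation. Section 3 studies worst-case signals, and Section 4 derives the differential inequality. Section 5 proves the comparison theorems, and Section 6 concludes.

## 2. Notation and preliminaries

The exponent $q\in(1,\infty)$ is fixed, and $\ker A\ne\{0\}$. Let $\Sigma_s$ be the set of nonzero vectors with at most $s$ nonzero entries. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $e_i$ is the $i$-th coordinate vector. We write $a_+=\max\{a,0\}$ and $0\log0=0$. The lower right Dini derivative is $D_+f(t)=\liminf_{h\downarrow0}(f(t+h)-f(t))/h$.

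**Definition 2.1 (Recovery order).** The number $s_p(A)$ is the largest $s\ge0$ such that every $x\in\Sigma_s$ satisfies $Ax\neq0$ and is the unique minimizer of (1.1b) with $b=Ax$.

We use the difference form that is customary in fractional programming [4]:
$$F_p(x,v):=Q_p(x)\|x+v\|_q^p-\|x+v\|_p^p .$$
Then $s_p(A)\ge s$ if and only if $F_p(x,v)<0$ for all $x\in\Sigma_s$ and $v\in\ker A\setminus\{0\}$. The requirement $Ax\ne0$ is included, because $F_p(x,-x)=0$.

We treat one kernel vector at a time. After permuting coordinates and changing signs, assume $v_1\ge\dots\ge v_n\ge0$. For $s\ge1$ with $v_{s+1}>0$, put
$$z_i=v_i^p,\qquad \tau=z_s,\qquad Z=\sum_iz_i,\qquad W=\sum_{i>s}z_i,\qquad \sigma=W-\sum_{i\le s}z_i,$$
$$E=\sum_{i\le s}(z_i-\tau)+\sum_{i>s}z_i\Big(1-\frac{z_i}{\tau}\Big),\qquad \delta=\sup_{x\in\Sigma_s}F_p(x,v),\qquad \Delta=\frac{\delta}{W}.$$
These are functions of the exponent, which we display when necessary. The quantity $E\ge0$ measures how far the nonzero entries of $v$ are from being equal. The supremum is finite, since subadditivity gives $F_p(x,v)\le Q_p(x)\|v\|_q^p+Z$ and Hölder's inequality gives $Q_p(x)\le s^{1-p/q}$. The function $\Delta$ is unchanged when $v$ is rescaled.

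The matrix $A$ has the *$\ell_p$ null space property* ($\ell_p$-NSP) of order $s$ if $\sigma(p)>0$ for every nonzero kernel vector. This is equivalent to the recovery of all $s$-sparse vectors by (1.1a) [6, 7]. The observation behind the theorem of [7] is that
$$\sigma(r)>0\ \Longrightarrow\ \sigma(p)>0\qquad(0<p\le r),\tag{2.1}$$
which is clear after scaling $v_s$ to $1$.

Set $\kappa=q/p$, $k=\kappa-1$, $\omega=\kappa^{1/k}$, and
$$\rho(w)=\frac{\kappa-w^k}{k},\qquad \phi(w)=w\rho(w)=\frac{\kappa w-w^\kappa}{k}.$$
The function $\phi$ increases strictly from $0$ to $1$ on $[0,1]$, decreases strictly afterwards, and vanishes at $\omega$.

Let $N(a,b)=(a^\kappa/b)^{1/k}$. For $d\ge0$ and a nonnegative vector $U\ne0$, put $a=d+\sum U_i$, $b=\sum U_i^\kappa$ and $N_d(U)=N(a,b)$. We call $t=(b/a)^{1/k}$ the *level* of $U$ with offset $d$. The quantity $N_0$ is the Rényi-entropy sparsity measure of Lopes [8], also used in [15].

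**Lemma 2.2 (Two ratio bounds).** *Let $U,U'$ be nonzero nonnegative vectors.*

*(i) $N_0(U)\ge\sum\phi(U_i)$.*

*(ii) Suppose that the entries move away from the level $t$ of $U$, in the sense that $(U_i'-U_i)(U_i-t)\ge0$ for all $i$. Then $N_d(U')\le N_d(U)$, with strict inequality if one of these products is positive.*

*Proof.* (i) The weighted AM–GM inequality gives $a=N^{k/\kappa}b^{1/\kappa}\le(kN+b)/\kappa$. Hence $N\ge(\kappa a-b)/k$.

(ii) Let $a',b'$ be the sums for $U'$. We have $\sum(U_i'-U_i)(t^k-U_i^k)\le0$ and $\sum U_i(t^k-U_i^k)=-dt^k$. By Hölder's inequality,
$$t^ka'\le\sum U_i'U_i^k\le (b')^{1/\kappa}b^{k/\kappa}.$$
Since $t^k=b/a$, this says $a'/(b')^{1/\kappa}\le a/b^{1/\kappa}$. A positive product makes the first inequality strict. ∎

For $x\in\Sigma_s$ we use the notation
$$y=x+v,\qquad \lambda=\|y\|_q/\|x\|_q,\qquad X_i=|\lambda x_i|^p,\qquad Y_i=|y_i|^p .$$
Because $v_{s+1}>0$, the vector $y$ has a nonzero entry outside the support of $x$. Multiplying $x$ and $v$ by the same positive number, we can arrange that
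$$\sum X_i=\sum X_i^\kappa=\sum Y_i^\kappa=F_p(x,v)+\sum Y_i=:S.\tag{2.2}$$
We then call the pair $(x,v)$ *normalized*. Here $S=N_0(X)\in[1,s]$, and $S=1$ only if $x$ has a single nonzero entry.

## 3. The analysis of worst-case signals

We first show by an example that the ratios cannot be compared one signal at a time. We then study the signals that determine $\delta$.

### 3.1. A toy example

Let $q=2$ and
$$x=(100,1,1,0,0,0,0)^T,\qquad y=(0,0,0,100,3,0.01,0.01)^T.$$
Let $A\in\mathbb R^{6\times7}$ have kernel spanned by $y-x$, and let $b=Ax$. The feasible points are $x(t)=(1-t)x+ty$, and $x$ is the unique sparsest one. Since $Q_1(x)<1.02<Q_1(y)$, for $t\ne0$ we have
$$\|x(t)\|_1=|1-t|\,\|x\|_1+|t|\,\|y\|_1>Q_1(x)\big(|1-t|\,\|x\|_2+|t|\,\|y\|_2\big)\ge Q_1(x)\|x(t)\|_2 .$$
So $\ell_1/\ell_2$ recovers $x$. However, $Q_{1/2}(y)<1.194<1.199<Q_{1/2}(x)$, so $\ell_{1/2}/\ell_2$ does not.

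### 3.2. Existence and structure

Very small and very large signals produce the two values
$$\delta_0=s^{1-p/q}\|v\|_q^p-Z,\qquad \delta_\infty=\sum_{i<s}z_i-W=-\sigma-\tau .$$

**Lemma 3.1 (Boundary values).** *(i) For $0<p\le1$ one has $\delta\ge\max\{\delta_0,\delta_\infty\}$.*

*(ii) If $p<1$, then $\delta=\delta_0$, or $\delta=\delta_\infty$, or the supremum defining $\delta$ is attained.*

*(iii) The function $p\mapsto\delta(p)$ is continuous on $(0,1]$.*

*Proof.* (i) For $\delta_0$, take $x=t\sum_{i\le s}e_i$ and let $t\downarrow0$. For $\delta_\infty$, take $x=Me_s-\sum_{i<s}v_ie_i$ and let $M\to\infty$. Since $q>1$, we have $\lambda M=M+v_s+o(1)$, and so $F_p(x,v)\to\delta_\infty$.

(ii) and (iii). Let $p_j\to p\in(0,1]$ and $x^j\in\Sigma_s$, and suppose $F_{p_j}(x^j,v)\to L$. We pass to subsequences freely, so we may assume that all $x^j$ have the same support $T$. If $x^j\to x\ne0$, then $L=F_p(x,v)$. If $x^j\to0$, then $L\le\delta_0(p)$ by Hölder's inequality.

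In the remaining case $M_j=\|x^j\|_q\to\infty$, $x^j/M_j\to u$ and $M_j^{p_j-1}\to\theta\in[0,1]$. Let $J\ne\emptyset$ be the support of $u$. We use the identity
$$F_p(x,v)=(\lambda^p-1)\|x\|_p^p+\sum_i\big(|x_i|^p-|x_i+v_i|^p\big).\tag{3.1}$$
The $\ell_q$ norm is continuously differentiable near $u$, so
$$\lambda_j=1+M_j^{-1}\Big(\sum_{i\in J}\operatorname{sgn}(u_i)|u_i|^{q-1}v_i+o(1)\Big).$$
In (3.1), expand the terms with $i\in J$ to first order and bound those with $i\in T\setminus J$ by subadditivity. This gives
$$L\le\theta G(u)+\sum_{i\in T\setminus J}z_i-\sum_{i\notin T}z_i,\tag{3.2}$$
where
$$G(u)=p\sum_{i\in J}\operatorname{sgn}(u_i)v_i\big(\|u\|_p^p|u_i|^{q-1}-|u_i|^{p-1}\big).$$

If $p<1$, then $\theta=0$. The right side of (3.2) equals $\sum_{T\setminus J}z_i+\sum_Tz_i-Z$, which is at most $\delta_\infty(p)$. Taking $p_j=p$ and a maximizing sequence proves (ii).

If $p=1$, consider the signals $\pm Mu-v_{T\setminus J}$. As $M\to\infty$, their values tend to the right side of (3.2) with $\theta G(u)$ replaced by $\pm G(u)$. Hence $L\le\delta(1)$.

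Thus $L\le\delta(p)$ in all cases, and $\delta$ is upper semicontinuous. It is lower semicontinuous as a supremum of continuous functions. ∎

Call a pair of numbers $(X,Y)$ *low* if $0\le Y<X$ and $\phi(Y)\le\phi(X)$. A low pair satisfies $Y<1$ and $X\le\omega$. Call an index $i$ *low* if $(X_i,Y_i)$ is low, and *high* if $1\le X_i<Y_i\le X_i+z_i$.

**Theorem 3.2 (Structure of a maximizer).** *Let $(x,v)$ be normalized, let $T$ be the support of $x$, and suppose that $F_p(x,v)=\delta\ge0$. Then the following statements hold.*

*(i) Every $i\in T$ with $X_i\ne Y_i$ is low or high.*

*(ii) If $z_j>\tau$ for some $j\notin T$, then $Z\ge1/2$, and every low $i\in T$ with $z_i\le1$ satisfies*
$$-\phi(X_i)\log\phi(X_i)\le\phi(z_i).\tag{3.3}$$

*Proof.* For a competitor $x'\in\Sigma_s$, put $X_i'=|\lambda x_i'|^p$ and $Y_i'=|x_i'+v_i|^p$, keeping the original $\lambda$. The inequality $F_p(x',v)\le\delta$ is equivalent to $N_0(X')\le N_\delta(Y')$. By Lemma 2.2(i),
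$$\sum\phi(X_i')\le N_\delta(Y').\tag{3.4}$$
For $x'=x$ both sides equal $S$. The level of $Y$ with offset $\delta$ is $1$.

(i) If $T=\{i\}$, then $X_i=S=1$ and $Y_i<1$, so $i$ is low. Now let $|T|\ge2$ and $i\in T$. Then $S>1$ and $X_i,Y_i<S^{1/\kappa}$.

Let $\tilde x,\tilde y$ be $x,y$ with the $i$-th entry set to zero, and let $\tilde\lambda=\|\tilde y\|_q/\|\tilde x\|_q$. The competitor $x'=\tilde x-v_ie_i/(1+\tilde\lambda)$ satisfies $|x_i'+v_i|=\tilde\lambda|x_i'|$. Therefore
$$F_p(x',v)=\tilde\lambda^p\|\tilde x\|_p^p-\|\tilde y\|_p^p\le\delta,$$
which means
$$N(S-X_i,S-X_i^\kappa)\le N(S-Y_i,S-Y_i^\kappa).$$
On $[0,S^{1/\kappa})$ we have
$$\frac{d}{dw}\log N(S-w,S-w^\kappa)=-\phi'(w)\chi(w),\qquad \chi(w)=\frac{S}{(S-w)(S-w^\kappa)} .$$
Hence $\int_{Y_i}^{X_i}\phi'\chi\,dw\ge0$. The function $\chi$ is positive and increasing, so $\phi'(w)\chi(w)\le\phi'(w)\chi(1)$. If $Y_i<X_i$, it follows that $\phi(Y_i)\le\phi(X_i)$, and $i$ is low.

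If $X_i<Y_i$, the integral inequality forces $Y_i>1$. Replace $x_i$ by $\max\{|x_i|,1/\lambda\}$. This decreases neither $\phi(X_i)$ nor $Y_i$. By (3.4) and the strict form of Lemma 2.2(ii), $Y_i$ cannot increase. Since $|y_i|\le|x_i|+v_i$, we conclude that $X_i\ge1$ and $|y_i|=|x_i|+v_i$.

Next replace $x_i$ by $|x_i|+h$ and differentiate (3.4) at $h=0$, where equality holds. With $f(w)=\phi(w^p)$, we obtain
$$\lambda f'(\lambda|x_i|)=f'(|y_i|).$$
The function $f'(w)=\frac qk(w^{p-1}-w^{q-1})$ is strictly decreasing and vanishes at $1$. So $f'(|y_i|)<f'(\lambda|x_i|)\le0$, which gives $\lambda>1$. Hence $Y_i-X_i\le|y_i|^p-|x_i|^p\le z_i$, and $i$ is high.

(ii) We first show that
$$v_j\ge1\quad\text{or}\quad\lambda v_j\ge1.\tag{3.5}$$
Suppose that both fail. If $|T|<s$, the competitor $x-v_je_j$ makes the left side of (3.4) larger than $S$, while the right side is at most $S$. Hence $|T|=s$.

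At most $s-1$ indices satisfy $z_i>\tau$, so some $i\in T$ has $v_i<v_j$. Set $x_i'=0$, keep the other entries of $x$ on $T$, and define $x_j'$ as follows.

- If $Y_i\ge1$, take $x_j'=|x_i|$. The magnitudes $(|y_i|,v_j)$ are replaced by $(|x_i|+v_j,\,v_i)$.
- If $Y_i<1$, take $x_j'=-\max\{|x_i|,v_j\}$. They are replaced by $((|x_i|-v_j)_+,\,v_i)$.

In both cases $\sum_l\phi(X_l')\ge S$. Both magnitudes move away from $1$, the second one strictly, so $N_\delta(Y')<S$. This contradicts (3.4) and proves (3.5).

If $v_j\ge1$, then $Z\ge1$. Otherwise $1/\lambda\le v_j<1$, and
$$\|v\|_q\ge\|y\|_q-\|x\|_q=S^{1/q}(1-1/\lambda)\ge1-\|v\|_q .$$
Thus $Z\ge\|v\|_q^p\ge1/2$.

Now let $i\in T$ be any low index with $z_i\le1$. Put $w=z_i$ if $Y_i<z_i$, and $w=0$ otherwise. The extended vector $\hat Y=(Y,w)$, with offset $\delta$, has level
$$t=\Big(\frac{S+w^\kappa}{S+w}\Big)^{1/k}\in[w,1].$$
Modify $x$ by setting $x_i'=0$, and $x_j'=1/\lambda$ if $z_j\ge t$, or $x_j'=-1/\lambda$ if $z_j<t$. By (3.5), the entry $Y_j$ moves away from $t$.

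If $w=0$, then $t=1$ and $Y_i$ is lowered to $z_i$. If $w>0$, we regard $Y_i<w\le t$ as lowered to $0$, and the extra entry of $\hat Y$ supplies $Y_i'=z_i$. In both cases Lemma 2.2(ii) and (3.4) give
$$S+1-\phi(X_i)\le N(S+w,S+w^\kappa)\le Se^{\phi(w)/S}\le S+e^{\phi(z_i)}-1 .$$
The second inequality holds because $a\mapsto a-\log(1+a)$ is nonnegative and increasing on $[0,\infty)$ and $w^\kappa\le w$. The third uses $S\ge1$.

With $a=1-\phi(X_i)\in[0,1]$, we conclude that
$$-(1-a)\log(1-a)\le a-\frac{a^2}{2}\le\log(1+a)\le\phi(z_i).$$
This is (3.3). ∎

## 4. Comparison scheme

For fixed $x$ the number $\lambda$ does not depend on $p$, so
$$p\,\partial_pF_p(x,v)=\sum X_i\log X_i-\sum Y_i\log Y_i .\tag{4.1}$$
By (2.2), multiples of $w$ and $w^\kappa$ can be added to $w\log w$ at a known cost. We choose them so that (4.1) can be estimated one coordinate at a time.

### 4.1. Construction of the test functions

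Let $g(w)=\rho(w)+\log w$. Since $wg'(w)=1-w^k$, the function $g$ increases on $(0,1]$ and decreases afterwards, with $g(1)=1$. Define $\tau_*\in(0,1)$ by $\phi(\tau_*)=1/e$, and set
$$\mu=g(\tau_*)<1,\qquad c_0=\mu-\frac{\tau_*^k}{\kappa},\qquad \Psi_*(w)=w(\mu-\log w)-\frac{\phi(w)}{\kappa}.$$
The number $c_0$ depends continuously on $\kappa$. Differentiation gives
$$\Psi_*'=\mu-g\ge\mu-1,\qquad \Psi_*(w)-w\Psi_*'(w)=\frac k\kappa\phi(w).\tag{4.2}$$
In particular, on $[0,\tau_*]$ the function $\Psi_*$ is increasing and concave, and $\Psi_*\ge\frac k\kappa\phi$.

**Lemma 4.1 (Scalar bounds).** *For every $\kappa>1$ the following hold.*

*(i) $c_0>0$ and $\mu\le\log\omega$.*

*(ii) $\Psi_*(w)\le-\frac k\kappa\phi(w)\log\phi(w)$ for $0\le w\le\omega$.*

*Proof.* (i) Put $\ell=-\log\tau_*$ and $u=\tau_*^k=e^{-k\ell}$. The definitions of $\tau_*$ and $\mu$ read
$$e^{\ell-1}=\rho(\tau_*)=1+\frac{1-u}{k},\qquad \mu=e^{\ell-1}-\ell .$$
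Thus $\ell>1$, and
$$\mu\le g(1/e)=\frac{1-e^{-k}}{k}\le\frac{\log(1+k)}{k}=\log\omega.$$
It remains to prove $\mu>u/\kappa$.

**Case 1:** $k\ge1$. Then $t:=\ell-1<\log2$. Using $1-e^{-a}\ge ae^{-a/2}$ for $a\ge0$, we get
$$\ell\sqrt u\le\frac{1-u}{k}=e^t-1\le t+t^2=t\ell .$$
Hence $\mu=e^t-1-t>t^2/2\ge u/2\ge u/\kappa$.

**Case 2:** $k<1$. From $e^{\ell-1}\le1+\ell$ we get $\ell<3$. For $a\ge0$,
$$e^{-a}-1+a\le\frac{3a^2}{6+2a}.$$
Indeed, $6-4a+a^2-(6+2a)e^{-a}$ vanishes at $0$ together with its derivative, and its second derivative $2-2(1+a)e^{-a}$ is nonnegative. Therefore
$$\frac\kappa k(1-\mu)=\frac{\kappa\,(e^{-k\ell}-1+k\ell)}{k^2}\le\frac{3(1+k)\ell^2}{6+2k\ell}\le\frac{3\ell^2}{3+\ell}<\frac{1+\ell^2}{2}\le e^{\ell-1}.$$
The second inequality uses $k<1$ and $\ell<3$. The third uses
$$(1+\ell^2)(3+\ell)-6\ell^2=(\ell-2)^2(\ell+1)+\ell-1>0.$$
Since $\frac k\kappa e^{\ell-1}=1-u/\kappa$, the claim follows.

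(ii) On $(0,1]$ the inequality is equivalent to $K(w)\ge\kappa\mu$, where
$$K(w)=\kappa\log w+\rho(w)-k\rho(w)\log\phi(w).$$
We compute $wK'(w)=kw^k(1+\log\phi(w))$. So the minimum of $K$ on $(0,1]$ is $K(\tau_*)=\kappa\mu$, as required. In particular $\Psi_*(1)\le0$.

On $[1,\omega]$ the function $\Psi_*$ is convex, and $\Psi_*(\omega)=\omega(\mu-\log\omega)\le0$. Hence $\Psi_*\le0$ there, while the right side of (ii) is nonnegative. ∎

**Lemma 4.2 (Low pairs).** *Let $\Psi=\Psi_*-\alpha\phi$ with $\alpha\ge0$, and suppose that $\Psi'(t)=0$ for some $t\in(0,1)$. Then every low pair satisfies*
$$\Psi(X)-\Psi(Y)\le\Psi(X)_+\le\Psi(t).$$

*Proof.* The derivative $\Psi'$ is a strictly convex function of $\log w$, and $\Psi'(1)=\mu-1<0$. So $\Psi$ increases on $[0,t]$, and on $[t,\infty)$ it first decreases and then increases. Since $\Psi(0)=0$, $\Psi(\omega)\le0$ and $X\le\omega$, the second inequality follows.

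If $Y\le t$, the first inequality follows from $\Psi(Y)\ge0$. Suppose $Y>t$, and let $Y^*\in(1,\omega)$ satisfy $\phi(Y^*)=\phi(Y)$. Then $X\in[Y,Y^*]$. With $u=w^k/\kappa$,
$$\frac{\Psi(w)}{\phi(w)}=\frac{-\log u}{\kappa(1-u)}-\frac{\log\omega-\mu}{\rho(w)}-\frac1\kappa-\alpha .$$
By Lemma 4.1(i), this is decreasing on $(0,\omega)$. Hence $\Psi(Y^*)\le\Psi(Y)$, and
$$\Psi(X)\le\max\{\Psi(Y),\Psi(Y^*)\}=\Psi(Y).\qquad∎$$

### 4.2. The differential inequality

**Theorem 4.3.** *Let $0<p<1$ and suppose that $\delta(p)\ge0$. Then there is a number $\gamma$ with $c_0\le\gamma\le1+\log(2Z/\tau)$ such that*
$$pW\,D_+\Delta(p)\ \ge\ \gamma(\sigma+\delta)+c_0E-\frac{\delta}{k}.\tag{4.3}$$

*Proof.* The statement is invariant under rescaling of $v$. By Lemma 3.1, one of the functions $\delta_\infty$, $\delta_0$ or $t\mapsto F_t(x,v)$ lies below $\delta$ and equals it at $p$. Let $H$ be $p$ times its derivative at $p$. Since $pW'(p)=\sum_{i>s}z_i\log z_i\le W\log\tau$, we have
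$$pW\,D_+\Delta(p)\ge H-\delta\log\tau .\tag{4.4}$$

If the function is $\delta_\infty$, then
$$H-\delta\log\tau=\sum_{i<s}z_i\log\frac{z_i}{\tau}+\sum_{i>s}z_i\log\frac{\tau}{z_i}\ge E .$$
As $\sigma+\delta=-\tau$, inequality (4.3) holds with $\gamma=1$.

If the function is $t\mapsto F_t(x,v)$, normalize $(x,v)$ and take $X,Y,T$ as in Theorem 3.2.

If the function is $\delta_0$, scale so that $\|v\|_q^q=s$. Then $\delta=s-Z$, $Z\ge1$ and $H=-\sum z_i\log z_i$. Append $s$ zero coordinates to $v$ and let $T$ be their index set. Put $(X_i,Y_i)=(1,0)$ on $T$ and $(X_i,Y_i)=(0,z_i)$ off $T$.

In both of these situations $|T|\le s$, the conclusions of Theorem 3.2 hold, and
$$\sum X_i^\kappa=\sum Y_i^\kappa,\qquad \sum X_i-\sum Y_i=\delta,\qquad H=\sum X_i\log X_i-\sum Y_i\log Y_i .\tag{4.5}$$

*Step 1: choice of a test function.* We construct $\Psi(w)=w(a-\log w+bw^k)$ with $b>0$ such that
$$\Psi'(\tau)\ge0,\qquad \beta:=kb\tau^k\le\tau_*^k/\kappa .\tag{4.6}$$
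Given such a function, put
$$\gamma=\Psi(\tau)/\tau=\Psi'(\tau)+1-\beta,\qquad \gamma'=\Psi'(\tau)+1-\mu .$$
Then $\gamma'>0$ and $\gamma-\gamma'\ge c_0$. We also require
$$\Psi(z_j)\ge\gamma\tau-\gamma'(z_j-\tau)\qquad(j\notin T,\ z_j>\tau),\tag{4.7}$$
$$\Psi(X_i)-\Psi(Y_i)\le\gamma\tau+\gamma'(z_i-\tau)_+\qquad(i\in T).\tag{4.8}$$

In each case below, $\Psi'\ge\mu-1\ge-\gamma'$ on $[1,\infty)$. For a high index, the left side of (4.8) is then at most $\gamma'z_i$, which suffices. Indices with $X_i=Y_i$ are trivial. So (4.8) needs to be checked only for low indices.

**Case 1:** $\tau\ge\tau_*$. Let $\nu=\tau/\tau_*\ge1$ and $\Psi(w)=\nu\Psi_*(w/\nu)$. Then $\Psi'(\tau)=0$, $\beta=\tau_*^k/\kappa$ and $\gamma\le1$. The bound $\Psi'\ge\mu-1$ holds everywhere and gives (4.7).

A pair with $Y<X$ is low exactly when $X^\kappa-Y^\kappa\le\kappa(X-Y)$. It therefore stays low after division by $\nu$. Lemma 4.2 with $\alpha=0$ gives $\Psi(X_i)-\Psi(Y_i)\le\nu\Psi_*(\tau_*)=\gamma\tau$.

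**Case 2:** $\tau<\tau_*$, and $z_j>\tau$ for some $j\notin T$. Take $\Psi=\Psi_*$, so that $\beta=\tau^k/\kappa$. Then (4.6) and (4.7) follow from (4.2). Since $Z\ge1/2$,
$$\gamma\le1+g(\tau_*)-g(\tau)\le1+\log(1/\tau)\le1+\log(2Z/\tau).$$
For a low index with $z_i\le\tau_*$, Lemma 4.1(ii), (3.3) and (4.2) give
$$\Psi(X_i)_+\le-\frac k\kappa\phi(X_i)\log\phi(X_i)\le\frac k\kappa\phi(z_i)\le\Psi(z_i).$$
Together with Lemma 4.2, this shows that every low index satisfies
$$\Psi(X_i)-\Psi(Y_i)\le\Psi(\min\{z_i,\tau_*\})\le\gamma\tau+\Psi'(\tau)(z_i-\tau)_+ .$$
The last step uses that $\Psi$ is increasing and concave on $[0,\tau_*]$. Since $\Psi'(\tau)\le\gamma'$, we obtain (4.8).

**Case 3:** $\tau<\tau_*$, and $z_j\le\tau$ for all $j\notin T$. Then (4.7) is void. Take $\Psi=\Psi_*-\alpha\phi$ with $\alpha=\Psi_*'(\tau)/\phi'(\tau)>0$. Thus $\Psi'(\tau)=0$, $\gamma\le1$, and $\Psi'\ge\Psi_*'$ on $[1,\infty)$. With $u=\tau^k$ and $u_*=\tau_*^k$,
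$$\kappa\alpha=\frac{\log(u_*/u)-(u_*-u)}{1-u}\le\frac{u_*-u}{u}.$$
So $\kappa\beta=u(1+\kappa\alpha)\le u_*$, which completes (4.6). Lemma 4.2 with $t=\tau$ gives (4.8).

*Step 2: summation.* For $0<w\le\tau$,
$$\frac{\Psi(w)}{w}-\gamma=\log\frac\tau w-b(\tau^k-w^k)\ge(1-\beta)\log\frac\tau w\ge c_0\Big(1-\frac w\tau\Big).\tag{4.9}$$
Define
$$h(w)=\begin{cases}\gamma w+c_0w(1-w/\tau),& w\le\tau,\\ \gamma\tau-\gamma'(w-\tau),& w\ge\tau.\end{cases}$$
Since $c_0\le\gamma$, we have $h\le\gamma\tau$. By (4.7) and (4.9), $\Psi(Y_i)-\Psi(X_i)\ge h(z_i)$ off $T$. By (4.8), $\Psi(Y_i)-\Psi(X_i)\ge h(z_i)-2\gamma\tau$ on $T$. Summing and using (4.5), we obtain
$$
\begin{aligned}
H-a\delta&\ge\sum_ih(z_i)-2s\gamma\tau\\
&=\gamma\sigma+(\gamma-\gamma')\sum_{i\le s}(z_i-\tau)+c_0\sum_{i>s}z_i\Big(1-\frac{z_i}\tau\Big)\ \ge\ \gamma\sigma+c_0E .
\end{aligned}
$$
Finally, $a=\gamma+\log\tau-\beta/k$ and $\beta<1$. Substituting into (4.4) proves (4.3). ∎

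## 5. Monotonicity analysis

We use (4.3) in two ways. The sign of $\sigma$ gives inheritance of recovery, and the term $c_0E$ leads to a strict gain.

### 5.1. Inheritance of exact recovery

**Theorem 5.1.** *Let $0<p<r\le1<q<\infty$. Then the following statements hold.*

*(i) If $s_r(A)\ge s\ge1$ and $A$ has the $\ell_r$-NSP of order $s$, then $s_p(A)\ge s$.*

*(ii) For every $A$ one has $s_p(A)\ge s_r(A)-1$.*

*Proof.* (i) Fix $v\in\ker A\setminus\{0\}$. Then $v_{s+1}>0$ and $\Delta(r)\le0$. By (2.1), $\sigma(t)>0$ for all $t\in[p,r]$.

The function $\Theta(t)=\Delta(t)/(q-t)$ is continuous by Lemma 3.1. At every $t\in[p,r)$ with $\Delta(t)\ge0$, Theorem 4.3 gives $D_+\Delta(t)>-\Delta(t)/(q-t)$, that is, $D_+\Theta(t)>0$.

Suppose $\Delta(p)\ge0$. The maximum of $\Theta$ on $[p,r]$ is then nonnegative, so it is attained only at $r$. Thus $\Theta(r)>\Theta(p)\ge0$, a contradiction. Hence $\delta(p)<0$ for every nonzero kernel vector, and $s_p(A)\ge s$.

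(ii) We may assume $s:=s_r(A)-1\ge1$. Every nonzero kernel vector has $v_{s+2}>0$. Lemma 3.1(i), applied at order $s+1$ and exponent $r$, gives
$$\sum_{i\le s}v_i^r\le\sum_{i>s+1}v_i^r<\sum_{i>s}v_i^r .$$
So $A$ has the $\ell_r$-NSP of order $s$, and (i) applies. ∎

### 5.2. Strict gain in the recovery order

For plain $\ell_p$ minimization, a kernel vector with $2s$ equal nonzero entries lies on the boundary between success and failure for every exponent. The next lemma shows that, for a ratio and large $s$, vectors of this shape are far from that boundary.

**Lemma 5.2 (Exclusion of flat vectors).** *For $p_0\in(0,1]$ there are $\eta\in(0,1]$ and $s_0$, depending only on $p_0$ and $q$, such that*
$$|\sigma|+E+\delta_+\ge\eta Z$$
*whenever $p\in[p_0,1]$, $s\ge s_0$ and $v_{s+1}>0$.*

*Proof.* Otherwise there is a sequence of instances with $s\to\infty$ and $|\sigma|+E+\delta_+=o(Z)$. Scale so that $\tau=1$. Since $Z=\sigma+2s+2\sum_{i\le s}(z_i-1)$, we have $Z/s\to2$. So $\sigma$, $E$ and $\delta_+$ are $o(s)$, and $W=s+o(s)$. Using $z-z^\kappa\le\kappa z(1-z)$ on $[0,1]$ and $\kappa\le q/p_0$, we also get $\sum_{i>s}v_i^q\ge s-o(s)$.

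Because $q>1$, we can fix $M>1$ so large that $\theta=M^{-q}$ satisfies
$$\Big(1+\frac1{2M}\Big)^{p_0}-1>2\theta .$$
Put $x_i=M$ for $i\le\theta s$, $x_i=-v_i$ for $\theta s<i\le s$, and $x_i=0$ otherwise. On the middle range $1\le z_i\le1+E/(\theta s)=1+o(1)$. Hence $\|x\|_q^q\le2s+o(s)$, while
$$\|x+v\|_q^q\ge\Big(\big(1+\tfrac1M\big)^q+1\Big)s-o(s)\ge2\big(1+\tfrac1{2M}\big)^qs-o(s).$$
Thus $\lambda\ge1+1/(2M)-o(1)$. Moreover $\|x\|_p^p\ge s$, and subadditivity gives
$$\|x+v\|_p^p-\|x\|_p^p\le\sigma+2\sum_{i\le\theta s}z_i=2\theta s+o(s).$$
By (3.1) and the choice of $M$, $\liminf F_p(x,v)/s>0$. This contradicts $\delta_+=o(s)$. ∎

The following lemma converts failure by a definite margin into failure at a proportionally smaller order.

**Lemma 5.3 (Pruning).** *Let $0<p\le1$ and $0<\theta\le1$. Suppose that $v_{s+1}>0$ and that $F_p(x,v)\ge\theta Z$ for some $x\in\Sigma_s$. Put $l=\lfloor\theta s/300\rfloor$. Then $F_p(x',v)>0$ for some $x'\in\Sigma_{s-l}$.*

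*Proof.* Normalize $(x,v)$ and write $d=F_p(x,v)$. Let $T$ be a set of $s$ indices containing the support of $x$. By (3.1), $|\lambda^p-1|\,\|x\|_p^p\le d+Z$. Since $|X_i-Y_i|\le|\lambda^p-1|\,|x_i|^p+z_i$,
$$\sum_{i\in T}\big(|X_i-Y_i|+z_i\big)\le d+3Z\le\frac{4d}{\theta}.$$
By Markov's inequality, at least $s/2$ indices of $T$ satisfy both
$$|X_i-Y_i|+z_i\le\frac{16d}{\theta s}\qquad\text{and}\qquad Y_i^\kappa\le\frac{4S}{s}\le4 .$$
Choose a set $J$ of $l$ such indices. Then $\sum_J(|X_i-Y_i|+z_i)<d/16$.

Let $x'=x_{T\setminus J}$, $X_i'=|\lambda x_i'|^p$ and $Y_i'=|x_i'+v_i|^p$. Write $a_X=\sum X_i'$ and $b_X=\sum(X_i')^\kappa$, and define $a_Y,b_Y$ in the same way. Then
$$a_X-a_Y>\frac d2,\qquad a_X\le S,\qquad b_Y\ge\frac S2,\qquad b_X-b_Y\le\sum_J\kappa Y_i^k|X_i-Y_i|<\frac{\kappa d}{4}.$$
In particular $x'\ne0$, and
$$\Big(\frac{a_X}{a_Y}\Big)^\kappa\ge1+\frac{\kappa d}{2S}>\frac{b_X}{b_Y}.$$
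This says that $Q_p(x')>Q_p(x'+v)$. ∎

**Theorem 5.4 (Strict gain).** *For $0<p<r\le1<q<\infty$ there is $\varepsilon=\varepsilon(p,r,q)>0$ such that every matrix $A$ with nontrivial kernel, of any size, satisfies*
$$s_p(A)\ge\lfloor(1+\varepsilon)s_r(A)\rfloor-1 .$$
*In particular, $s_p(A)\ge s_r(A)$ if $s_r(A)\ge1/\varepsilon$, and $s_p(A)>s_r(A)$ if $s_r(A)\ge2/\varepsilon$.*

*Proof.* We first fix the constants. Let $c\in(0,1)$ be the minimum of $c_0$ over $\kappa\in[q,q/p]$. Let $\eta,s_0$ be given by Lemma 5.2 with $p_0=p$. Choose $s_1\ge\max\{s_0,8\}$ so that $2(1+\log2s)/s\le c\eta/3$ for all $s\ge s_1$. Set
$$C=2+\frac1{q-1},\qquad \xi=\frac{c\eta}{3C},\qquad \theta=\frac{\xi(r-p)}5,\qquad \varepsilon=\min\Big\{\frac\theta{300},\frac1{s_1}\Big\}.$$

Let $s'=s_r(A)$ and $s=\lfloor(1+\varepsilon)s'\rfloor$. If $s'<s_1$, then $s=s'$ and Theorem 5.1(ii) applies. Assume $s'\ge s_1$. We show that $s_p(A)\ge s$.

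*Step 1: a lower bound for $W$.* Fix $v\in\ker A\setminus\{0\}$, with the convention $v_i=0$ for $i>n$. At exponent $r$, Lemma 3.1(i) for order $s'$ gives $\sum_{i<s'}z_i\le\sum_{i>s'}z_i$. From now on $W,\sigma,E,\delta$ refer to order $s$. Since $z_{s'}\le Z/s'$,
$$Z\le2\sum_{i\ge s'}z_i\le2W+2\Big(\varepsilon+\frac1{s'}\Big)Z\le2W+\frac Z2 .$$
Hence $W(r)\ge Z(r)/4$. In particular $v_{s+1}>0$.

*Step 2: growth of $\Delta$.* Consider an exponent $t\in[p,r)$ with $0\le\Delta(t)\le\xi$. Lemma 3.1(i) gives $\sigma+\delta\ge-\tau$. So the number $\gamma$ of Theorem 4.3 satisfies
$$\gamma(\sigma+\delta)\ge\gamma|\sigma+\delta|-2\gamma\tau\ge c(|\sigma|-\delta)-2\gamma\tau .$$
Since $\tau/Z\le1/s$ and $w(1+\log(2/w))$ increases on $(0,2]$, we have $\gamma\tau\le Z(1+\log2s)/s$. Also $1/k\le1/(q-1)$ and $\delta\le\xi Z$. Theorem 4.3 and Lemma 5.2 now give
$$tW\,D_+\Delta(t)\ge c(|\sigma|+E+\delta)-C\delta-2\gamma\tau\ge\frac{c\eta}{3}Z .$$
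As $tW\le Z$, it follows that $D_+\Delta(t)\ge c\eta/3>\xi$.

*Step 3: conclusion.* Suppose $\Delta(p)\ge0$. Let $t$ be the largest point of $[p,r]$ with $\Delta(t)\ge\xi(t-p)$. If $t<r$, then equality holds at $t$ by continuity, and Step 2 contradicts the maximality of $t$. Hence $t=r$, and Step 1 gives
$$\delta(r)\ge\xi(r-p)W(r)>\theta Z(r).$$
Lemma 5.3 at exponent $r$ yields a nonzero $x'$ with $F_r(x',v)>0$ and at most $s-\lfloor\theta s/300\rfloor\le s'$ nonzero entries. This contradicts $s'=s_r(A)$.

Therefore $\delta(p)<0$ for every nonzero kernel vector, and $s_p(A)\ge s$. ∎

**Remark 5.5.** No more than a constant factor can be gained on all matrices. Let $\ker A$ be spanned by $v=(1,\dots,1)^T\in\mathbb R^n$. By (1.2), $\ell_r/\ell_q$ recovers every order $s<3^{-q/(q-r)}n$. A signal that cancels $\lceil n/2\rceil$ entries of $v$ shows that $s_p(A)<n/2$. For the same matrix, plain $\ell_p$ minimization has recovery order $\lfloor(n-1)/2\rfloor$ for every $p$. So Theorem 5.4 has no counterpart for (1.1a).

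**Remark 5.6.** Theorem 5.4 applies to every realization of a random matrix. Suppose that, for some ensemble, $s_p(A)/n$ converges in probability to a positive limit for each $p\in(0,1]$. Then this limit is strictly decreasing in $p$. No assumption on the distribution or the coherence of $A$ is needed.

## 6. Conclusions

We compared the exact uniform recovery orders of the ratios $\ell_p/\ell_q$ on an arbitrary sensing matrix. Lowering $p$ costs at most one order, and it gains a fixed proportion of the order once the order is large. With $(p,r,q)=(1/2,1,2)$, this gives a matrix-by-matrix justification for preferring $\ell_{1/2}/\ell_2$ to $\ell_1/\ell_2$ in uniform recovery. The results concern global minimizers of the noiseless problem and make no claim about the output of a particular algorithm.

Two points remain open. The constant $\varepsilon$ produced by the proof is small, and we have not determined its best value. We also do not know whether the loss of one order ever occurs. By Theorems 5.1 and 5.4, it could occur only when $s_r(A)<1/\varepsilon$ and $A$ fails the $\ell_r$-NSP of order $s_r(A)$.
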